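# Limits of Decoy Guidance Against Multiple Pursuers with Uncertain Navigation Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evader can assist its defenders by nulling the line-of-sight rate of a pursuer, which then stops turning. This paper studies how far that decoy maneuver extends to $n$ pursuers. The engagement is planar and nonlinear, and the evader's turn rate is bounded. The pursuers are faster and use proportional navigation, with gains that may vary in time within $\delta$ of known values. Near a common collision course, two pursuers can be decoyed exactly in a prescribed short time under an explicit separation condition, which is sharp apart from the case of equality. For $\delta=0$, generically any number can be decoyed locally. For $n\ge3$ and any $\delta>0$, no evader law can guarantee exact nulling beyond a prescribed range and away from beam aspect, from any initial state with a nonzero line-of-sight rate. Near a generic common collision course, the smallest rate that can be guaranteed at a given time is $\exp(-\Theta(\delta^{-1/(n-2)}))$ as $\delta\to0$. For three pursuers and short horizons, the constant in the exponent is determined.

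## I. Introduction

A high-value aircraft under attack can do more than evade. By holding a constant bearing to a pursuer that uses proportional navigation (PN), it removes the signal that makes the pursuer turn, and so presents its defender with a straight-flying target. Since attacks may involve several pursuers, it matters how many of them one aircraft can treat in this way at once.

The decoy maneuver appears in the time-constrained framework of [2]. Bajpai, Sinha, and Kumar [1] gave a fixed-time version that requires no knowledge of the pursuer's guidance law. They analyzed one pursuer and described their approach as scalable to many agents. The predictability of a homing pursuer was exploited in a linearized setting in [3]. In [4], [5], two evaders lure two pursuers into a collision, while in [6] one evader brings two pursuers onto a common line of sight (LOS). These works design laws for a given number of pursuers. We know of no bound on the number that can be decoyed.

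In control theory, prescribed-time regulation by increasing gains was developed in [7], [8], and its limits under gain constraints were studied in [9]. The location of time-varying uncertainty is known to govern quadratic stabilizability [10], and an uncertain input gain can limit the decay rate of constant linear feedback [11]. In the present problem the dynamics are nonlinear, the uncertainty is confined to the navigation gains, and a lower bound must cover every evader law, including large maneuvers.

In this paper, we show that exact robust decoying extends locally to two pursuers (Theorem 1) and fails for three (Theorem 3). The failure occurs for arbitrarily small gain uncertainty, although exactly known gains generically allow any number of pursuers to be decoyed (Theorem 2). Theorems 2 and 3 give matching orders for the exponent of the best attainable accuracy, and Theorem 4 gives its constant for three pursuers over short horizons. Finally, against order $\log(1/\delta)$ pursuers, small heading corrections do essentially no better in the worst case than straight flight (Theorem 5).

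The constructive results are local and use the full state and the nominal gains. The main lower bound is global in the initial state. All results exclude terminal states at beam aspect, where the evader flies perpendicular to a LOS and the law of [1] is singular. The constructions adapt the gain scaling of [7], [8].

## II. Problem Formulation

The evader has constant speed $v_E>0$, heading $\gamma$, and turn rate $\omega=\dot\gamma$, with $|\omega|\le\bar\omega$ for a given $\bar\omega>0$. Pursuer $i\in\{1,\dots,n\}$ has constant speed $v_i>v_E$ and heading $\gamma_i$. Let $r_i$ be its range, $\lambda_i$ the angle of the LOS from the pursuer to the evader, and $\sigma_i=\gamma_i-\lambda_i$. Then

$$\dot r_i=v_E\cos(\gamma-\lambda_i)-v_i\cos\sigma_i,\qquad r_i\dot\lambda_i=v_E\sin(\gamma-\lambda_i)-v_i\sin\sigma_i. \tag{1}$$

The pursuers use

$$\dot\gamma_i=(N_i+\nu_i(t))\dot\lambda_i,\qquad |\nu_i(t)|\le\delta\le1, \tag{2}$$

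where $N_i\ge2$ is known and $\nu_i$ is measurable. A lower bound for (2) also holds for every larger class of pursuer laws. The pursuers do not react to the defenders, so we omit the defenders from the state. Write $\Lambda=\max_i|\dot\lambda_i|$.

**Definition 1.** A *decoy state* is a state with $\dot\lambda_i=0$, $\dot r_i<0$, and $\cos(\gamma-\lambda_i)\ne0$ for every $i$.

If the evader flies straight from a decoy state, so do all pursuers, whatever their gains. We call this motion the *straight continuation*. Fix a horizon $T$, a safety range $\rho>0$, and an aspect margin $b>0$, and let

$$\mathcal K=\{r_i\ge\rho,\ \ \dot r_i<0,\ \ |\cos(\gamma-\lambda_i)|\ge b\ \text{ for all } i\}.$$

A *reference state* is a decoy state whose straight continuation stays in the interior of $\mathcal K$ on $[0,T]$.

**Problem.** Let the cost be $\Lambda(T)$ if the evader survives to time $T$ with the state in $\mathcal K$, and $+\infty$ otherwise. For a given initial state, determine

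$$\mathcal V(\delta)=\inf_{\text{evader strategies}}\ \sup_{\nu}\ \text{cost}.$$

An evader strategy is any nonanticipative map from gain histories to turn-rate histories. It may therefore use the current gains.

*Remark 1.* The pursuer laws below are feedback laws, most of which use the sign of $\dot\lambda_i$. To play them against an arbitrary nonanticipative strategy, hold the gains constant over sampling intervals of length at most $\epsilon$. Wherever our estimates are used, $\dot\lambda_i$ is Lipschitz in time, so a held sign is wrong only when $\dot\lambda_i=O(\epsilon)$. For fixed $\delta$, the estimates acquire an additive $O(\epsilon)$ error, and the bounds on $\mathcal V$ follow as $\epsilon\to0$.

For vectors, $|\cdot|$ is the maximum norm. Positive constants $c,C$ may change from line to line. They may depend on $n$, the speeds, the nominal gains, $\bar\omega,T,\rho,b$, a bound on the initial ranges, and the reference state when there is one. They never depend on $\delta$ or on the inputs. The notation $f\asymp g$ means $cg\le f\le Cg$.

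The *collision heading* $x_i$ is the evader heading that would null the $i$th LOS rate, and $e_i$ is the corresponding heading error:

$$v_E\sin(x_i-\lambda_i)=v_i\sin\sigma_i,\qquad e_i=x_i-\gamma. \tag{3}$$

With $\psi_i=x_i-\lambda_i$, define

$$V_i=v_i\cos\sigma_i-v_E\cos\psi_i,\quad \tau_i=\frac{r_i}{V_i},\quad \mu_i=\frac{N_iv_i\cos\sigma_i}{V_i}-1,\quad \beta_i=\frac{v_i\cos\sigma_i}{r_i}. \tag{4}$$

On a collision course, $V_i$ is the closing speed, $\tau_i$ is the time-to-go, and $\mu_i+1$ is the effective navigation ratio.

**Lemma 1.** *Suppose that $r_i\ge\rho$, $\dot r_i<0$, $|\cos(\gamma-\lambda_i)|\ge b/2$, and $|\dot\lambda_i|$ is sufficiently small. Then (3) has a unique solution near $\gamma$, $|e_i|\asymp|\dot\lambda_i|$, and the quantities (4) lie between positive constants. Moreover,*

$$\dot x_i=-g_ie_i,\qquad g_i=\frac{\mu_i}{\tau_i}+\nu_i\beta_i+O(|e_i|), \tag{5}$$

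*and $\dot\tau_i=-1+O(|e_i|)$, $\dot\mu_i=O(|e_i|)$. The coefficient $g_i$ is affine in $\nu_i$ and smooth in the state.*

*Proof.* The aspect condition allows the sine in (3) to be inverted near $\gamma-\lambda_i$. By (1),

$$r_i\dot\lambda_i=v_E[\sin(\psi_i-e_i)-\sin\psi_i]=-v_E\cos\psi_i\;e_i\,(1+O(|e_i|)). \tag{6}$$

Equation (3) gives $V_i(v_i\cos\sigma_i+v_E\cos\psi_i)=v_i^2-v_E^2$. The two factors have the same sign and modulus at least $v_i-v_E$. They are positive because $\dot r_i=-V_i+O(|e_i|)<0$. Together with $N_i\ge2$, this bounds the quantities (4).

Differentiating (3) and using (2) yields

$$v_E\cos\psi_i\;\dot x_i=[(N_i+\nu_i)v_i\cos\sigma_i-V_i]\,\dot\lambda_i.$$

Substituting (6) proves (5). The remaining claims follow from $\dot\sigma_i,\dot\psi_i=O(|e_i|)$. ∎

Suppose that Lemma 1 applies on an interval starting at $t_0$, on which $|e|=O(\eta)$ with $\eta$ small. Put

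$$\Phi_i(t)=\Big(1-\frac{t-t_0}{\tau_i(t_0)}\Big)^{-\mu_i(t_0)}.$$

On this interval $\Phi_i\ge1$, its derivatives of each fixed order are bounded, and

$$\Delta_i:=g_i-\dot\Phi_i/\Phi_i=\nu_i\beta_i+O(\eta). \tag{7}$$

Define vectors $B_k\in\mathbb R^n$ by $B_0=(1,\dots,1)^\top$ and

$$(B_k)_i=\mu_i(\mu_i+1)\cdots(\mu_i+k-1)\,\tau_i^{-k}.$$

Up to signs, $B=[B_0\ \cdots\ B_{n-1}]$ is the time-varying controllability matrix [12] of the linearized error dynamics.

**Lemma 2.** *Near a decoy state in the interior of $\mathcal K$ with $\det B\ne0$, write $e=\sum_{k=0}^{n-1}y_kB_k$ and put $y_{-1}=\omega$. Then, with $y=(y_0,\dots,y_{n-1})$,*

$$\dot y_k=-y_{k-1}-\sum_i(B^{-1})_{ki}\,\nu_i\beta_ie_i+O(|y_{n-1}|+|y|^2),\qquad 0\le k\le n-1. \tag{8}$$

*Proof.* Lemma 1 gives $\dot B_k+\operatorname{diag}(\mu_i/\tau_i)B_k=B_{k+1}+O(|e|)$. Since $\dot e_i=-g_ie_i-\omega$,

$$B\dot y=-\omega B_0-\sum_{k=0}^{n-1}y_kB_{k+1}-(\nu_i\beta_ie_i)_i+O(|y|^2).$$

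Multiply by $B^{-1}$. The term $y_{n-1}B_n$ contributes $O(|y_{n-1}|)$. ∎

## III. Design and Limits of the Decoy Guidance Law

By (5), each collision heading follows the evader's heading at its own rate $g_i$. To make the collision headings coincide in finite time, the evader must exploit differences between these rates. For two pursuers it suffices to know which rate is larger.

**Theorem 1.** *Let $n=2$, let $S^*$ be a decoy state in the interior of $\mathcal K$, and let $T>0$ be sufficiently small. If*

$$\Big|\frac{\mu_1}{\tau_1}-\frac{\mu_2}{\tau_2}\Big|>\delta(\beta_1+\beta_2) \tag{9}$$

*at $S^*$, then a feedback law reaches a decoy state at time $T$, for all gain histories and all initial states sufficiently near $S^*$. If the reverse strict inequality holds, then $\mathcal V(\delta)>0$ at every sufficiently near initial state with $x_1\ne x_2$.*

*Proof.* For small $T$, bounded turn rates keep the state near $S^*$. Put $D=x_1-x_2$ and $G=g_1-g_2$, so that

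$$\dot D=-Ge_2-g_1D,\qquad \dot e_2=-g_2e_2-\omega.$$

Under the reverse inequality, a smooth feedback with $\nu_1=-\nu_2\in(-\delta,\delta)$ makes $G=0$. Then $|D(T)|\ge c|D(0)|$ for every evader input, which proves the second claim.

Under (9), relabel the pursuers so that $0<G_-\le G\le G_+$ near $S^*$ for all gains. Choose

$$L=\frac{8}{G_-(T-t)},\qquad z=LD,\qquad \zeta=e_2-z,\qquad \omega=KL\zeta.$$

Then $\dot z=\frac{G_-}8Lz-LG(z+\zeta)-g_1z$ and $\dot\zeta=-KL\zeta-g_2(z+\zeta)-\dot z$. For small $T$, $L$ is large, and

$$\tfrac{d}{dt}|z|\le L\big(-\tfrac12G_-|z|+G_+|\zeta|\big),\qquad \tfrac{d}{dt}|\zeta|\le L\big(-K|\zeta|+2G_+(|z|+|\zeta|)\big).$$

For large $K$, the function $W=|z|+\frac{G_-}{8G_+}|\zeta|$ satisfies $\dot W\le-\frac14G_-LW$. Hence $W\le W(0)(1-t/T)^2$ and $e(T)=0$. Also $|\omega|\le CLW\le CW(0)/T$, which is at most $\bar\omega$ when the initial error is small. ∎

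The next result gives a law for any number of pursuers.

**Theorem 2.** *Let $n\ge3$, and let $S^*$ be a reference state at which the pairs $(\mu_i,\tau_i)$ are distinct. There are $c,\delta_0>0$ and a neighborhood of $S^*$ on which $\mathcal V(0)=0$, attained by feedback, and*

$$\mathcal V(\delta)\le\exp\big(-c\,\delta^{-1/(n-2)}\big)\qquad(0<\delta\le\delta_0).$$

*Proof.* Along the straight continuation, $(B_k)_i=\Phi_i^{(k)}/\Phi_i$. The analytic functions $\Phi_i$ are linearly independent. Indeed, among the terms of a nontrivial combination that have the smallest $\tau_i$, the one with the largest $\mu_i$ dominates near its singularity. Their Wronskian is therefore not identically zero, so $\det B\ne0$ on some interval $[t_a,t_b]\subset(0,T)$.

Outside this interval the evader flies straight, which changes $|e|$ by a bounded factor. While $|e|$ stays small, the state stays near the straight continuation.

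Let $t_c$ be the midpoint of $[t_a,t_b]$ and $L_\delta=(\kappa/\delta)^{1/(n-2)}$, with $L_0=\infty$. Set $L=\min\{K/(t_c-t),L_\delta\}$ before $t_c$, and $L=L_\delta$ afterwards. Here $K$ is large, $\kappa$ is small, and $\delta_0$ is chosen so that $L_\delta\ge K/(t_c-t_a)\ge1$.

Choose $f\in\mathbb R^n$ so that the chain $z_0'=-f^\top z$, $z_k'=-z_{k-1}$ is exponentially stable. Let $W(z)$ be the square root of a quadratic Lyapunov function for it. Apply

$$z_k=L^ky_k,\qquad \omega=L\,f^\top z.$$

Since $|y|\le|z|$ and $L^k|y_{n-1}|\le|z|$, equation (8) gives, for some $c_0>0$,

$$\dot W\le-LW\Big[2c_0-C\Big(\frac{\dot L}{L^2}+\frac1L+L^{n-2}(\delta+W)\Big)\Big].$$

We have $\dot L/L^2\le1/K$, $1/L\le T/K$, and $L^{n-2}\delta\le\kappa$. Thus $\dot W\le-c_0LW$ as long as $L^{n-1}W\le\kappa$.

Take $K\ge(n-1)/c_0$. Then $L^{n-1}W$ is nonincreasing, so the last condition persists if the initial error is small. The same bound keeps $|e|$ small and gives $|\omega|\le CLW\le\bar\omega$. The required neighborhood does not depend on $\delta$.

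For $\delta>0$, we obtain $W(t_b)\le W(t_a)\exp(-c_0L_\delta(t_b-t_c))$, which proves the estimate. For $\delta=0$, $W\to0$ as $t\to t_c$, and the evader flies straight afterwards. ∎

*Remark 2.* Some restriction on the initial state is unavoidable even for one pursuer, contrary to the unrestricted statement of [1, Theorem 1]. No collision heading exists while $v_1|\sin\sigma_1|>v_E$, and $|\dot\sigma_1|\le N_1(v_1+v_E)/r_1$. For such an initial lead angle, the nulling time grows at least linearly with the initial range.

We now show that no law improves the order of the exponent in Theorem 2. The pursuers only need to turn slightly harder in one direction than in the other, and to update that direction at discrete times.

**Theorem 3.** *Let $n\ge3$ and $0<\delta\le1$. The pursuers have a feedback strategy of the form*

$$\dot\gamma_i=N_i\dot\lambda_i+\delta\,s_i(t)\,|\dot\lambda_i|,$$

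*with piecewise constant $s_i\in\{-1,0,1\}$, such that for every initial state and every evader input,*

$$\Lambda(t)\ge\min\{1,\Lambda(0)\}^2\exp\big(-C\,\delta^{-1/(n-2)}\big) \tag{10}$$

*at each time $t\le T$ before capture at which the state lies in $\mathcal K$. If the turn-rate bound is dropped and $\gamma$ is merely continuous, $\Lambda(0)>0$ still implies $\Lambda(t)>0$ at these times.*

*Proof.* Put $\eta=\kappa\delta$ and $h=\eta^{1/(n-2)}$, where $\kappa$ is a small constant.

*Step 1: the strategy.* A *phase* begins as soon as $\Lambda\le\eta$ and ends when $\Lambda$ reaches $2\eta$. Between phases, $\nu=0$. A phase beginning at $t_0$ is divided into windows starting at $t_j=t_0+jh$, and the functions $\Phi_i$ are formed at $t_0$.

At time $t_j$, choose $a\in\mathbb R^n$ and an index $m$ with $|a|=|a_m|=1$, such that $F=\sum_ia_i\Phi_i$ satisfies

$$F(t_j)=\dot F(t_j)=\dots=F^{(n-2)}(t_j)=0. \tag{11}$$

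These are $n-1$ homogeneous linear equations in $n$ unknowns, so such a vector exists. Choose its sign so that

$$Y=\sum_ia_i\Phi_i\,(x_i-x_m)$$

is nonnegative at $t_j$. During the window, use $\nu_i=-\delta\operatorname{sign}(a_ie_i)$. By (6), this law has the stated form. If the hypotheses of Lemma 1 fail, use $\nu=0$ for the rest of the phase.

*Step 2: localization.* Fix $t$ with the state in $\mathcal K$. If $\Lambda(t)\ge\eta$, then (10) is immediate. Otherwise, $t$ belongs to a phase with initial time $t_0$, and $\Lambda\le2\eta$ on $[t_0,t]$.

On this interval $\sigma_i$ changes by $O(\eta)$. By (1), so does $\sin(\gamma-\lambda_i)$, and hence $|\cos(\gamma-\lambda_i)|\ge b/2$. Moreover, $\dot r_i^2+r_i^2\dot\lambda_i^2\ge(v_i-v_E)^2$, so $\dot r_i$ cannot vanish. Thus $\dot r_i<0$ and $r_i\ge\rho$ throughout. Lemma 1 and (7) therefore hold on all of $[t_0,t]$, whatever the evader did earlier.

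*Step 3: one window.* Number the windows $0,\dots,J$, truncating the last at $t$, and let $I_j$ be the integral of $|e|$ over window $j$. Fix $j$, and follow the functions $F,Y$ chosen at $t_j$ over the whole of $[t_j,t]$. From (5) and $x_i-x_m=e_i-e_m$,

$$\dot Y=-\sum_ia_i\Phi_i\Delta_ie_i+(g_mF-\dot F)\,e_m. \tag{12}$$

By (11) and Taylor's theorem, $|F(s)|+|\dot F(s)|\le C(s-t_j)^{n-2}$.

On window $j$, (7) shows that the first term of (12) equals

$$\sum_i|a_i|\,\Phi_i\,(\delta\beta_i+O(\eta))\,|e_i|.$$

The second term has modulus at most $C\eta|e_m|$. For small $\kappa$, it follows that $\dot Y\ge c\delta|e_m|$ on this window.

On a later window $l$, (12) gives $|\dot Y|\le C\delta(l-j+1)^{n-2}|e|$. Since $Y(t_j)\ge0$ and $|Y(t)|\le C|e(t)|$,

$$\int_{\text{window }j}|e_m|\le\frac C\delta|e(t)|+C\sum_{l>j}(l-j+1)^{n-2}I_l.$$

To recover the other components, integrate (5) backwards from $t$:

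$$|e_i(s)|\le|e_m(s)|+|x_i(s)-x_m(s)|\le|e_m(s)|+2|e(t)|+C\int_s^t|e|.$$

Take the maximum over $i$ and integrate over window $j$. The resulting term $ChI_j$ can be absorbed on the left when $\kappa$ is small. Hence, for a constant $C_1$,

$$I_j\le\frac{C_1}\delta|e(t)|+C_1\sum_{l>j}(l-j+1)^{n-2}I_l. \tag{13}$$

*Step 4: all windows.* Choose $M\ge2$ with $C_1\sum_{k\ge1}(k+1)^{n-2}M^{-k}\le\frac12$. Backward induction in (13) gives $I_j\le2C_1\delta^{-1}M^{J-j}|e(t)|$. Since $J\le T/h$,

$$\int_{t_0}^t|e|\le4C_1\delta^{-1}M^{T/h}|e(t)|. \tag{14}$$

The turn-rate bound has not yet been used. Since $\Lambda(t_0)\ge\min\{\eta,\Lambda(0)\}$ and $e$ is continuous, (14) proves the last assertion of the theorem.

If $|\omega|\le\bar\omega$, then $|\dot e|\le C$, and so

$$|e(t_0)|^2\le|e(t)|^2+C\int_{t_0}^t|e|\le C\delta^{-1}M^{T/h}|e(t)|.$$

Using $|e|\asymp\Lambda$ and absorbing constants and powers of $\delta$ into the exponential gives (10). ∎

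**Corollary 1.** *Under the hypotheses of Theorem 2, at every initial state sufficiently near $S^*$ with $\Lambda(0)>0$,*

$$\ln\frac1{\mathcal V(\delta)}\asymp\delta^{-1/(n-2)}\qquad(\delta\to0).$$

*Proof.* Combine Theorems 2 and 3. ∎

*Remark 3.* Theorem 3 holds for every evader input, so knowing the pursuers' strategy does not help the evader. The theorem concerns the decoy maneuver only. Defenders may still intercept pursuers that keep turning.

For three pursuers, the constant in the exponent can be identified. Let $\alpha^*=0.6392\ldots$ be the positive root of

$$(2\alpha-1)e^{2\alpha}=1.$$

**Theorem 4.** *Let $n=3$, and let $S^*$ be a decoy state in the interior of $\mathcal K$ with $\det B\ne0$. At $S^*$, let $\ell$ be the last row of $B^{-1}$ and put $d=\sum_i|\ell_i|\beta_i$. For every $\varepsilon>0$ and every sufficiently small $T>0$, there is a neighborhood of $S^*$ with the following property. At each of its states with $\Lambda(0)>0$,*

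$$\exp\Big(-\frac{(\alpha^*+\varepsilon)T}{\delta d}\Big)\le\mathcal V(\delta)\le\exp\Big(-\frac{(\alpha^*-\varepsilon)T}{\delta d}\Big)$$

*for all sufficiently small $\delta>0$.*

*Proof.* *Step 1: scaling.* Put

$$s=\frac t{\delta d},\qquad p=\frac{y_2}{\delta d},\qquad q=-y_1,\qquad \theta=\delta d\,y_0,\qquad z=(p,q).$$

Let $w=-\sum_i\ell_i\beta_i\nu_i/(\delta d)\in[-1,1]$, with coefficients evaluated at $S^*$. We have $e_i=y_0+O(|y_1|+|y_2|)$ and $\delta|y|\le C(|z|+|\theta|)$. With primes denoting $d/ds$, (8) becomes

$$p'=q+w\theta,\qquad q'=\theta,\qquad \theta'=-(\delta d)^2\omega, \tag{15}$$

up to remainders bounded by $\chi(|z|+|\theta|)$. Here $\chi$ is any upper bound for

$$C\big(\operatorname{dist}(\text{state},S^*)+\delta+|e|/\delta\big),$$

with $C$ independent of small $T$. The distance is small for every input if $T$ and the initial neighborhood are small.

For $m,\alpha>0$, introduce the norm

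$$\|z\|=\max_{|\xi|\le m}|f(\xi)|,\qquad f(\xi)=e^{\alpha\xi}(p+\xi q).$$

If $\xi<m$ is a maximizer for $z\ne0$ and $\varsigma=\operatorname{sign}f(\xi)$, the first-order condition is

$$\varsigma q\le-\alpha|p+\xi q|, \tag{16}$$

with equality when $|\xi|<m$.

*Step 2: the pursuers' strategy.* Take $m<1$ close to 1, and $\alpha$ slightly above $\alpha^*/m$. Then $-m$ is never a maximizer. Otherwise, normalize $p-mq=1$. By (16), $q\le-\alpha$, and so

$$|f(m)/f(-m)|\ge(2\alpha m-1)e^{2\alpha m}>1,$$

a contradiction. By compactness, there is $h>0$ such that all maximizers for $z\neq0$ lie in $[-m+h,m]$.

Use the phases of Theorem 3, with $\kappa$ small enough to make $\chi$ small, and with windows of length $h$ in the variable $s$. At the start of a window, taken as $s=0$, select a maximizer $\xi$ and its sign $\varsigma$. If $z=0$, take $\xi=m$ and $\varsigma=1$. Play $\nu_i=-\delta\varsigma\operatorname{sign}(\ell_ie_i)$. This replaces $w\theta$ in (15) by $\varsigma|\theta|$, up to a remainder of the same size as before.

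The function $Y=\varsigma(p+(\xi-s)q)$ then satisfies

$$Y'\ge(1-m)|\theta|-C\chi(|z|+|\theta|).$$

Gronwall's inequality gives $|z(s)|\le C(|z(0)|+\int_0^s|\theta|)$ on the window. Also, $\|z(s)\|\ge e^{\alpha(\xi-s)}Y(s)$, with equality at $s=0$. For small $\chi$, these facts imply

$$\|z(s)\|\ge(1-C\chi)e^{-\alpha s}\|z(0)\|+c\int_0^s|\theta|,\qquad 0\le s\le h. \tag{17}$$

If $T$ lies in no phase, then $\Lambda(T)\ge\kappa\delta$. Otherwise, for small $\delta$, its phase starts with $|e|\ge c\delta$. Since $|\dot e|\le C$, either $|e(T)|\ge c\delta$, or $\int|e|\,dt\ge c\delta^2$ over the first window, truncated at $T$. In the latter case, (17) and the Gronwall bound give $\|z\|\ge c\delta^2$ at the end of that window. Iterating (17) and using $|e|\ge c\delta|z|$, we find in all cases

$$\Lambda(T)\ge c\delta^3\exp\Big(-\frac{(\alpha+C\chi/h)T}{\delta d}\Big).$$

Since $\alpha+C\chi/h$ can be made arbitrarily close to $\alpha^*$, the lower bound follows.

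*Step 3: the evader's strategy.* Now take $m>1$ close to 1, and $\alpha$ slightly below $\alpha^*/m$. First omit the remainders and regard $\theta$ as the control. The right derivative of $\|z\|$ is the largest value of

$$\varsigma e^{\alpha\xi}\big(q+(w+\xi)\theta\big) \tag{18}$$

over the maximizers $\xi$, with their signs $\varsigma$. We claim that for each $z\ne0$, some $\theta$ makes this at most $-\alpha\|z\|$ for all $|w|\le1$.

If $m$ is not a maximizer, then $\theta=0$ works by (16). Suppose that $m$ is a maximizer, with sign $\varsigma$. No other maximizer has that sign, since $\ln|f|$ is strictly concave where $f$ keeps its sign if $q\ne0$, and is increasing if $q=0$. An interior maximizer $\xi$ of the opposite sign would give, by equality in (16),

$$|f(m)/f(\xi)|=(u-1)e^u<1,\qquad u=\alpha(m-\xi)<2\alpha^*,$$

which is impossible. The only other possible maximizer is thus $-m$, with sign $-\varsigma$. At both endpoints, the coefficient of $\theta$ in (18) has sign $\varsigma$ and modulus at least $e^{-\alpha m}(m-1)$. A sufficiently large $\theta$ of sign $-\varsigma$ proves the claim.

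The derivative of the norm is upper semicontinuous in $z$ and convex in $\theta$. Fix $\alpha'<\alpha$. A partition of unity on the unit circle, as in [13], followed by homogeneous extension, gives a Lipschitz feedback $\theta=\vartheta(z)$ with $\|z\|'\le-\alpha'\|z\|$.

Put $\zeta=\theta-\vartheta(z)$ and apply $\omega=K\zeta/(\delta d)^2$. Then

$$\|z\|'\le-\alpha'\|z\|+C|\zeta|,\qquad |\zeta|'\le-K|\zeta|+C(\|z\|+|\zeta|).$$

For large $K$, with the remainders restored, $W=\|z\|+K^{-1/2}|\zeta|$ satisfies

$$W'\le-(\alpha'-CK^{-1/2}-C_K\chi)W. \tag{19}$$

The evader first uses Theorem 2 for a small fixed fraction of $T$. That theorem applies because $\det B\ne0$, and it yields $|e|\le\delta^4$ for small $\delta$. The evader then switches to the law above. By (19), $W\le C\delta^3$ persists. Hence $|e|\le C\delta^2$ and $|\omega|\le C\delta\le\bar\omega$, so $\chi$ remains small and the law is admissible. The rate in (19) can be made arbitrarily close to $\alpha^*$, which proves the upper bound. ∎

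The preceding results fix $n$. We finally let $n$ grow, with $\Phi_i$ formed at the reference state. By (7), if the initial errors are $O(\delta)$, straight flight gives

$$\Phi_i(T)|e_i(T)|=(1+O(\delta))|e_i(0)|.$$

**Theorem 5.** *Fix $v_E,T,\rho,b$, upper bounds on $r_i,v_i,N_i$, and a positive lower bound on $v_i-v_E$. There are $C,\kappa>0$, independent of $n$ and $\delta$, with the following property. Let $\delta>0$, $n\ge C\ln(2/\delta)$, and $0<\varepsilon\le\kappa\delta$. For every reference state, there are perturbed pursuer headings with all $|e_i(0)|=\varepsilon$, and laws as in Theorem 3 with constant $s_i$, such that*

$$\max_i\,\Phi_i(T)|e_i(T)|\ge(1-\delta)\varepsilon$$

*for every evader input with $|\gamma(t)-\gamma(0)|\le\kappa\delta$ on $[0,T]$.*

*Proof.* Since $\tau_i(0)\ge T+c$, the functions $\dot\Phi_i$ are analytic and uniformly bounded on a complex disc about 0 of fixed radius larger than $T$. Their Taylor polynomials of degree $n-3$ approximate them on $[0,T]$ within $C\varrho^n$, for a fixed $\varrho<1$.

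Choose $a$ with $\sum_i|a_i|=1$ that cancels these polynomials and makes $F=\sum_ia_i\Phi_i$ vanish at $T$. This imposes $n-1$ homogeneous linear conditions, and gives $|\dot F|\le C\varrho^n$.

Take $\gamma(0)=0$ and $x_i(0)=\pm\varepsilon$ with $a_ix_i(0)\ge0$, and let $\nu_i=-\delta\operatorname{sign}(a_ie_i)$. By (5) and Gronwall's inequality, $|e|\le C\kappa\delta$. For small $\kappa$, Lemma 1 and (7) therefore apply throughout, with $\rho/2$ in place of $\rho$.

Put $Y=\sum_ia_i\Phi_ix_i$ and $E=\sum_i|a_i||e_i|$. Then

$$\dot Y=\gamma\dot F-\sum_ia_i\Phi_i\Delta_ie_i\ge c\delta E-C\varrho^n|\gamma|.$$

Averaging $|\gamma|\le|e_i|+|x_i|$ with weights $|a_i|$ and using (5) gives $|\gamma(t)|\le E(t)+\varepsilon+C\int_0^tE$. Since $Y(0)=\varepsilon$,

$$Y(T)\ge(1-C\varrho^n)\varepsilon+(c\delta-C\varrho^n)\int_0^TE\ge(1-\delta)\varepsilon$$

for the stated $n$. Finally, $F(T)=0$ implies $Y(T)=\sum_ia_i\Phi_i(T)e_i(T)$, and the claim follows. ∎

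## IV. Numerical Example

We evaluate the formulas for the speeds and gain used in [1], namely $v_E=100$ m/s, $v_i=375$ m/s, and $N_i=5$. No simulation is involved. Three pursuers approach head-on from ranges of 9.5, 11.4, and 14.25 km. Then $(\tau_1,\tau_2,\tau_3)=(20,24,30)$ s, $\mu_i=\mu=56/19$, and $\beta_i=15/(19\tau_i)$.

For a pair of pursuers, condition (9) reads

$$\delta<\frac{56}{15}\,\frac{|\tau_i-\tau_j|}{\tau_i+\tau_j}.$$

The three thresholds are about 0.339, 0.415, and 0.747. Thus, for $\delta\le1/3$ and small initial errors, any two of these pursuers can be decoyed exactly. By Theorem 3, this cannot be guaranteed for all three for any $\delta>0$.

Since the $\mu_i$ are equal, $B$ is a scaled Vandermonde matrix, and

$$\ell_i=\Big[\mu(\mu+1)\prod_{j\ne i}(\tau_i^{-1}-\tau_j^{-1})\Big]^{-1},\qquad d=\frac{570}7\ \text{s}.$$

By Theorem 4, the leading term of the best guaranteed short-horizon decay rate is about $0.00785/\delta$ per second. Straight flight at nominal gains already gives rates $\mu/\tau_i$ between 0.098 and 0.147 per second. The leading term falls to about this level at $\delta=0.05$, which is one percent of the gain. This last comparison is only indicative, because the theorem is asymptotic in $\delta$.

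## V. Conclusions

This work examined the decoy maneuver of [1] against several planar PN pursuers with time-varying gain uncertainty, away from beam aspect. Exact decoying extends locally to two pursuers whose response rates are separated. It cannot be guaranteed for three, however small the uncertainty and however large the evader's turn rate. Near a generic common collision course, the best guaranteed LOS rate is $\exp(-\Theta(\delta^{-1/(n-2)}))$, with an explicit short-horizon constant when $n=3$. A defense that relies on one decoying evader must therefore allow for continued pursuer maneuvers once three such pursuers are present. The constants for $n\ge4$, terminal states at beam aspect, and three-dimensional engagements are not settled here.
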